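# Ignoring Forced Moves in the Category Gm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A move in an extensive-form game is forced if only one action is feasible. In Streufert's category **Gm**, call a morphism a retiming if, up to names and the numerical representation of preferences, it changes only the forced moves. This paper asks what else a functor must invert if it inverts every retiming. It gives the answer for two classes of games with finitely many players: games of bounded length, and infinite-horizon games with finite feasible sets, a cyclic order of moves, and perfect recall. Within either class, a morphism must be inverted iff it is bijective on players and runs and reflects preferences. If only morphisms that carry strategies to strategies are admitted, then those that must be inverted are exactly the behavioral equivalences. Both localizations are computed for cyclic games whose choices occur at a density-zero set of times, with morphisms that fix the root and the players. In the infinite-horizon class, perfect recall cannot be dropped.

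*Keywords:* Localization, behavioral equivalence, normal form. *Classifications:* MSC 91A70, 91A18, 18E35; JEL C72, C73.

## 1. Introduction

### 1.1. Overview

Streufert 2026 defines the category **Gm** of extensive-form games. Its Proposition 4.4 shows that a morphism is invertible iff (a) it is an isomorphism of labeled trees with information sets, (b) it is bijective on players, and (c) its action on runs is an isomorphism of each player's preference preorder. Its Figure 4.2 shows a monomorphism that is not injective on nodes. There, a choice followed by a forced move is mapped onto a forced move followed by the same choice.

If one player makes the choice in both games, a game theorist would see no difference between them. Call a morphism a *retiming* if it alters nothing but forced moves. What happens to **Gm** when retimings are treated as isomorphisms?

The first answer is that condition (a) disappears. For the two classes of games in the abstract, a morphism is inverted by every functor that inverts retimings iff it satisfies (b) and (c) (Propositions 3.1 and 4.2). In particular, such a functor cannot distinguish the Prisoner's Dilemma from a game in which cooperation is dominant.

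The second answer concerns the subcategory of morphisms whose action on runs can be implemented, player by player, on strategies. For the same two classes, inverting retimings in this subcategory inverts exactly the behavioral equivalences. These are the morphisms that preserve the reduced normal form with runs as outcomes. A retiming never reorders, merges, or splits genuine choices. Yet invariance under those operations follows from invariance under retimings.

Proposition 4.1 determines the arrows of the two localizations as well as their isomorphisms. It concerns root- and player-preserving morphisms between "sparse" games. Every game with a finite nonempty player set and finite feasible sets becomes sparse after a change of forced moves. The first localization is a category of preference profiles on compact spaces, and the second is a category of normal forms. Finally, Proposition 4.3 shows that imperfect recall which persists forever can survive both localizations.

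### 1.2. Placement in literature

Thompson 1952 connects finite games having the same reduced normal form by four transformations: interchange of moves, coalescing, inflation–deflation, and addition of a superfluous move. Related results are in Dalkey 1953, Bonanno 1992, and Elmes and Reny 1994. Streufert 2020 (note 7) lists this work as a non-categorical approach to equivalence.

The closest result is Theorem 1 of Battigalli, Leonetti, and Maccheroni 2020. It shows that two finite game structures with perfect recall are behaviorally equivalent iff they are connected by interchanging/simultanizing and coalescing. The present paper does not give a chain of elementary transformations. It derives behavioral equivalence from functoriality and forced moves, without postulating either transformation. It also covers imperfect recall and infinite feasible sets at bounded length, and a class of infinite-horizon games.

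Categories of strategic games appear in Tohmé and Viglizzo 2023 and Kawamori 2026. The player-by-player condition (2) below resembles Kawamori's condition (1). Duzi, Szeptycki, and Tholen 2024 describe certain perfect-information games through their metric spaces of runs. To my knowledge, localizations of **Gm** have not been studied.

Several tools are borrowed. Localization is treated in Gabriel and Zisman 1967, and the two-out-of-six argument in Dwyer, Hirschhorn, Kan, and Smith 2004. Dummy nodes are used to adjust timing by Jakobsen, Sørensen, and Conitzer 2016, and to adjust information by Berker, Tewolde, Anagnostides, Sandholm, and Conitzer 2025 (Appendix A.2). The computation of continuous maps with a delay is standard (see Holtmann, Kaiser, and Thomas 2012).

### 1.3. Motivation and scope

Streufert proposes category theory as a way to separate the substance of a game from its presentation. Kohlberg and Mertens 1986 argue that this substance lies in the reduced normal form. The results here relate the two views. Once forced moves are regarded as presentation, **Gm** has too many morphisms to retain the normal form. For the games studied here, its strategic subcategory inverts just those morphisms that preserve the run-valued reduced normal form.

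As in **Gm** itself, preferences are ordinal and there are no chance moves. Strategies are pure. The proofs use the fact that **Gm** allows forced nodes to lie in arbitrary information sets. So the functors must be defined on such games, even when the games being compared have perfect recall.

### 1.4. Organization

Section 2 defines retimings. Sections 3 and 4 state the results for bounded and infinite games. Appendix A contains examples. Appendices B, C, and D contain the proofs for Sections 2, 3, and 4.

## 2. Definition of Retimings

### 2.1. Games and morphisms

The following definitions of a game and a morphism restate those in Streufert 2026.

A *game* $\Gamma$ has a tree with node set $X$ and root $r$, in which each node $x$ has a finite depth $|x|$. The tree order is $\preccurlyeq$. Nodes with successors are *decision nodes*, and the others are *end nodes*. The decision nodes are partitioned into *information sets*.

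The edges leaving $x$ are labeled bijectively by a set $F(x)$ of feasible actions, and $n(x,a)$ is the node reached by action $a$. A surjection $\kappa$ assigns each decision node to a player in $I$. Both $F$ and $\kappa$ are constant on information sets. A *run* is a maximal walk from $r$, and $\mathcal Z$ is the set of runs. Each player $i$ has an extended-real utility function on $\mathcal Z$, which represents a total preorder $\lesssim_i$.

A *morphism* $\gamma:\Gamma\to\Gamma'$ is a function $\tau:X\to X'$ with the following properties.

- (M1) $\tau$ sends edges to edges and end nodes to end nodes.
- (M2) $\tau$ sends each information set into an information set.
- (M3) The map $\alpha_x$ defined by $\tau(n(x,a))=n'(\tau(x),\alpha_x(a))$ depends only on the information set of $x$.
- (M4) Some $\iota:I\to I'$ satisfies $\kappa'\tau=\iota\kappa$ on decision nodes.
- (M5) The map $\zeta$, which sends $Z$ to the run containing $\tau(Z)$, is monotone from $\lesssim_i$ to $\lesssim'_{\iota(i)}$ for each $i$.

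A morphism is monic iff $\zeta$ is injective (Streufert 2026, Proposition 4.2).

Some further notation is needed. *Level* $k$ is the set of nodes of depth $k$, and $Z_k$ is the level-$k$ node of the run $Z$. The *schedule* of $Z$ is the word $w(Z)=\kappa(Z_0)\kappa(Z_1)\cdots$, with positions numbered from $0$. For a morphism, let $d=|\tau(r)|$, and let $u$ be the word listing the controllers of the predecessors of $\tau(r)$. Then
$$\tau(Z_k)=\zeta(Z)_{k+d}\qquad\text{and}\qquad w'(\zeta(Z))=u\,\iota(w(Z)).\tag{1}$$
Call the morphism *aligned* if $\iota$ is an identity and $d=0$. By (1), an aligned morphism is determined by its source, target, and $\zeta$. So is any morphism whose source has a finite run.

### 2.2. The categories Pr and Nf

Let $\mathcal Z(x)$ be the set of runs through $x$. These sets are a basis for a topology on $\mathcal Z$. It is discrete if all runs are finite, and compact Hausdorff if all feasible sets are finite.

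The category **Pr** (for "preferences") has games as objects. An arrow $\Gamma\rightsquigarrow\Gamma'$ is a pair $(\iota,f)$, where $\iota:I\to I'$, and where $f:\mathcal Z\to\mathcal Z'$ is continuous and is monotone from each $\lesssim_i$ to $\lesssim'_{\iota(i)}$. By (1) and (M5), each morphism yields such an arrow $(\iota,\zeta)$. Call it the morphism's *run map*.

A *strategy* $s_i\in S_i$ selects a feasible action at each information set of player $i$. A profile $s$ determines a run $o(s)$. Call an arrow $(\iota,f)$ *strategic* if there are maps $\varphi_j:\prod_{i\in\iota^{-1}(j)}S_i\to S'_j$, for $j\in I'$, whose product $\varphi$ satisfies
$$f(o(s))=o'(\varphi(s))\quad\text{for all } s.\tag{2}$$
The strategic arrows form a subcategory **Nf** (for "normal forms").

Two strategies $s_i,t_i$ are *equivalent* if $o(s_i,s_{-i})=o(t_i,s_{-i})$ for all $s_{-i}$. The equivalence classes are *reduced strategies*. A *behavioral equivalence* is a **Pr** isomorphism $(\iota,f)$ for which (2) holds with bijections between the reduced strategies of each $i$ and those of $\iota(i)$. This is Definition 2 of Battigalli, Leonetti, and Maccheroni 2020, with preferences and topology added.

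**Proposition 2.1.** *The isomorphisms of* **Nf** *are the behavioral equivalences.* (Proof B.1.)

From now on, $K$ denotes either **Pr** or **Nf**. Let $\mathbf{Gm}_K$ consist of all games and of the morphisms whose run maps lie in $K$. Thus $\mathbf{Gm}_{\mathbf{Pr}}=\mathbf{Gm}$, and $\mathbf{Gm}_{\mathbf{Nf}}$ is the strategic subcategory.

### 2.3. Retimings

A decision node $x$ is *forced* if $|F(x)|=1$. Otherwise it is a *choice node*.

**Definition 2.2.** Let $\iota:I\to I'$ and $f:\mathcal Z\to\mathcal Z'$ be bijections such that $f$ is a preorder isomorphism from each $\lesssim_i$ to $\lesssim'_{\iota(i)}$. The pair $(\iota,f)$ is a **likeness** if there are a bijection $\sigma$ between the two games' choice nodes and bijections $\beta_x:F(x)\to F'(\sigma(x))$ such that, for all choice nodes $x,y$ and all $a\in F(x)$,

- (L1) $\kappa'(\sigma(x))=\iota(\kappa(x))$;
- (L2) $x,y$ share an information set iff $\sigma(x),\sigma(y)$ do, and in that case $\beta_x=\beta_y$;
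- (L3) $f(\mathcal Z(n(x,a)))=\mathcal Z'(n'(\sigma(x),\beta_x(a)))$.

A **retiming** is a morphism whose run map is a likeness.

In other words, a likeness is an isomorphism between what remains of two games after their forced nodes are erased. A *copy* of $\Gamma$ is a game with the same players whose runs are identified with those of $\Gamma$, in such a way that the identity is a likeness. A functor *ignores forced moves* if it sends every retiming in its domain to an isomorphism. Its target category is arbitrary.

**Proposition 2.3.** *Likenesses are closed under composition and inversion, and each is an isomorphism in* **Nf**. *Hence $\mathbf{Gm}_K$ contains all retimings, and the run-map functor $\mathbf{Gm}_K\to K$ ignores forced moves.* (Proof B.2.)

So if every functor that ignores forced moves inverts a given morphism, the morphism's run map must be a $K$-isomorphism. The next two sections concern the converse.

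## 3. Bounded Games

### 3.1. Morphisms that become invertible

A game is *bounded* if it has finitely many players and the lengths of its runs have a finite bound. Its feasible sets and information sets are unrestricted.

**Proposition 3.1.** *Let $\Phi$ be a functor on the full subcategory of bounded games in $\mathbf{Gm}_K$, and suppose $\Phi$ ignores forced moves. Let $\Gamma$ and $\Gamma'$ be bounded.*

*(a) If the run map of $\gamma:\Gamma\to\Gamma'$ is a $K$-isomorphism, then $\Phi(\gamma)$ is an isomorphism.*

*(b) If some $K$-isomorphism $(\iota,f):\Gamma\rightsquigarrow\Gamma'$ satisfies $w'(f(Z))=\iota(w(Z))$ for all $Z$, then $\Phi(\Gamma)\cong\Phi(\Gamma')$.*

*(c) If $\Gamma$ and $\Gamma'$ are $K$-isomorphic, then they have bounded copies that satisfy the hypothesis of (b).*

*The same holds with "finite" in place of "bounded" throughout.* (Proof C.1.)

By Proposition 2.3, part (a) is exact: no other morphism is inverted by every such $\Phi$. For $K=\mathbf{Pr}$, its hypothesis consists of Streufert's conditions (b) and (c) from Section 1.1. For $K=\mathbf{Nf}$, its hypothesis is behavioral equivalence.

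Some condition on schedules is needed in part (b). To see this, consider the **Pr** arrows between bounded games that change all run lengths by one common integer. They form a category that receives every morphism, and in which every retiming is invertible. Thus differences between run lengths survive.

### 3.2. Arrows that become available

Let **Sc** (for "schedules") consist of the bounded games and of those **Pr** arrows $(\iota,f)$ for which some word $u$ satisfies
$$w'(f(Z))=u\,\iota(w(Z))\quad\text{for all }Z.$$
By (1), run maps identify the bounded part of **Gm** with a subcategory of **Sc**. The definition of an **Sc** arrow mentions only players, runs, preferences, and schedules.

**Proposition 3.2.** *Suppose a functor on the full subcategory of bounded games in* **Gm** *ignores forced moves. Then it extends uniquely to* **Sc**. (Proof C.2.)

## 4. Infinite Games

### 4.1. Sparse games

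Fix $q\ge1$. A game is *cyclic* if its players are $0,\dots,q-1$, it has no end nodes, its feasible sets are finite, and $\kappa(x)\equiv|x|\pmod q$ at every node. A level is *busy* if it contains a choice node. A cyclic game is *sparse* if its busy levels have natural density zero. No recall assumption is made.

Let $\mathbf{Sp}_K$ consist of the sparse games and the aligned morphisms of $\mathbf{Gm}_K$ between them. Let $K_{\mathrm{sp}}$ consist of the sparse games and the $K$-arrows with $\iota=\mathrm{id}$. Run maps identify $\mathbf{Sp}_K$ with a subcategory of $K_{\mathrm{sp}}$.

**Proposition 4.1.** *(a) Every game with players $0,\dots,q-1$ and finite feasible sets has a sparse copy.*

*(b) Every functor on $\mathbf{Sp}_K$ that ignores forced moves extends uniquely to $K_{\mathrm{sp}}$. Thus $K_{\mathrm{sp}}$ is the localization of $\mathbf{Sp}_K$ at its retimings.* (Proof D.1.)

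For $K=\mathbf{Nf}$, the localization is therefore equivalent to the category of run-valued normal forms of all $q$-player games with finite feasible sets. Its arrows are the continuous monotone outcome maps that can be implemented player by player.

For $K=\mathbf{Pr}$, no trace of a game remains. The localization is equivalent to the category of nonempty compact metrizable zero-dimensional spaces carrying $q$ utility-representable total preorders, with continuous monotone maps. Indeed, every such space embeds as a closed subset of $\{0,1\}^{\mathbb N}$, and so is the run space of a cyclic game.

### 4.2. Perfect recall

A game has *perfect recall* if any two nodes in an information set of player $i$ are preceded by the same sequence of $i$'s information sets and actions, forced nodes included. Cyclic games with perfect recall include infinite repetitions of finite simultaneous-move games under deterministic public or private monitoring. Every level of such a game may be busy.

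**Proposition 4.2.** *Let $\Phi$ be a functor on $\mathbf{Gm}_K$ that ignores forced moves. Let $\Gamma$ and $\Gamma'$ be cyclic games with perfect recall.*

*(a) If the run map of $\gamma:\Gamma\to\Gamma'$ is a $K$-isomorphism, then $\Phi(\gamma)$ is an isomorphism.*

*(b) If there is a $K$-isomorphism $\Gamma\rightsquigarrow\Gamma'$ with $\iota=\mathrm{id}$, then $\Phi(\Gamma)\cong\Phi(\Gamma')$.* (Proof D.2.)

Part (a) is again exact by Proposition 2.3. Since a continuous bijection of compact Hausdorff spaces is a homeomorphism, its hypothesis for $K=\mathbf{Pr}$ is again Streufert's (b) and (c).

Perfect recall cannot be dropped. Let $\Omega$ be the one-player game whose nodes are the finite binary words, whose actions append a bit, whose information sets are the levels, and whose utility is constant. For any game $\Gamma$, let $\Pi\Gamma$ be the result of splitting all its information sets into singletons.

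**Proposition 4.3.** *The identity on nodes is a morphism $\Pi\Omega\to\Omega$ of cyclic games, and its run map is an* **Nf** *isomorphism. Yet some functor on* **Gm** *ignores forced moves and sends $\Pi\Omega$ and $\Omega$ to non-isomorphic objects.* (Proof D.3.)

## Appendix A. Examples

### A.1. A decision changes hands

Consider two runs, both with schedule $0101$, and fix both players' utilities. For $k=0,1,2,3$, let $\Gamma_k$ be the perfect-information game in which the two runs part at the level-$k$ node. The identity on runs defines morphisms
$$\Gamma_0\to\Gamma_1\to\Gamma_2\to\Gamma_3.$$
The composites $\Gamma_0\to\Gamma_2$ and $\Gamma_1\to\Gamma_3$ are retimings. A functor that inverts them gives the middle morphism both a left and a right inverse, and so inverts all three morphisms. Yet each of the three hands the only decision to the other player. None of the three is strategic.

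### A.2. The Prisoner's Dilemma

Write each of the following tables as a game with schedule $01$, in which the second mover does not observe the first.
$$\begin{pmatrix}2,2&0,3\\3,0&1,1\end{pmatrix}\qquad\qquad\begin{pmatrix}2,2&3,0\\0,3&1,1\end{pmatrix}$$
Strictly dominant strategies yield $(1,1)$ on the left and $(2,2)$ on the right. Matching runs by their payoffs is a schedule-preserving **Pr** isomorphism. So by Proposition 3.1(b), every functor on **Gm** that ignores forced moves sends the two games to isomorphic objects.

### A.3. Interchange and coalescing

Consider a $2\times2$ simultaneous-move game written with schedule $010$. Player $0$ may choose first and later make a forced move, or make a forced move first and later choose without observing player $1$. Similarly, with schedule $00$, one player may make two binary choices, or a four-way choice followed by a forced move.

Neither pair is related by a likeness. But each pair is behaviorally equivalent, so Proposition 3.1(b) applies with $K=\mathbf{Nf}$. In contrast, adding a superfluous move to a finite game increases the number of runs. By Proposition 2.3, invariance under that transformation does not follow.

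## Appendix B. For Definition of Retimings

**Proof B.1 (for Proposition 2.1).** Say that $s_i$ *allows* $Z$ if $Z$ follows $s_i$ at all of its nodes controlled by $i$. Then $o(s)=Z$ iff every $s_i$ allows $Z$. Let $O(s_i)$ be the set of runs of the form $o(s_i,s_{-i})$.

If $O(s_i)\subseteq O(t_i)$, then each run $o(s_i,s_{-i})$ is allowed by $t_i$, and so equals $o(t_i,s_{-i})$. Hence three statements are equivalent: $O(s_i)\subseteq O(t_i)$, $O(s_i)=O(t_i)$, and the equivalence of $s_i$ and $t_i$. It also follows that $o(s)$ depends only on the classes of the $s_i$.

Take an **Nf** isomorphism, and use it to identify players and runs. Let $\varphi$ and $\psi$ satisfy (2) for it and for its inverse. Then
$$O(s_i)\subseteq O'(\varphi_i(s_i))\subseteq O(\psi_i\varphi_i(s_i)),$$
so all three sets are equal. Symmetrically, $O'(s_i')=O(\psi_i(s_i'))$. Thus $\varphi_i$ and $\psi_i$ induce inverse bijections of reduced strategies. Conversely, given such bijections, choosing representatives yields (2) in both directions. □

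**Proof B.2 (for Proposition 2.3).** The maps $\sigma$ and $\beta_x$ can be composed and inverted, which gives the closure properties.

Take a likeness $(\iota,f)$. Each $\mathcal Z(y)$ is either $\mathcal Z$ or $\mathcal Z(n(x,a))$, where $x$ is the last choice node strictly before $y$. So $f$ is open by (L3), and by symmetry it is a homeomorphism.

By (L1) and (L2), the maps $\sigma$ and $\beta_x$ induce bijections $S_i\to S'_{\iota(i)}$. The run $o(s)$ is the unique run that follows $s$ at each of its choice nodes. So (L3) gives (2), for both $f$ and $f^{-1}$. □

The next lemma builds morphisms, and the one after it builds copies.

**Lemma B.3.** *Let $\Gamma$ and $\Gamma'$ have the same players. Suppose $f:\mathcal Z\to\mathcal Z'$ preserves schedules and is monotone for each player. Suppose $f(Z)_k$ depends only on $Z_k$, and define $\tau(Z_k)=f(Z)_k$. If $\tau$ sends each nonsingleton information set into one information set of forced nodes, then $\tau$ is an aligned morphism with $\zeta=f$.*

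*Proof.* The definition of $\tau$ preserves edges and gives $\zeta=f$. Preservation of schedules gives the rest of (M1), and (M4). Condition (M5) is assumed. Conditions (M2) and (M3) are trivial at singleton information sets. At any other information set, (M2) is assumed, and each $\alpha_x$ is the unique map into one fixed singleton. □

For distinct runs, let $Z\wedge Z'$ be their last common node. It is a choice node.

**Lemma B.4.** *Let $t$ assign a nonnegative integer to each choice node of $\Gamma$. Let $w^*$ assign a finite or infinite word over $I$ to each run, with every player occurring in some word. Suppose that*

- *(i) $x\prec y$ implies $t(x)<t(y)$;*
- *(ii) for each choice node $x\in Z$, the word $w^*(Z)$ has the letter $\kappa(x)$ in position $t(x)$;*
- *(iii) for $Z\ne Z'$, the words $w^*(Z)$ and $w^*(Z')$ agree in all positions $k\le t(Z\wedge Z')$.*

*Then $\Gamma$ has a copy with schedules $w^*$ in which each choice node $x$ is placed at depth $t(x)$. In the copy, distinct runs share their level-$k$ node iff $k\le t(Z\wedge Z')$. The copy's forced nodes may be given any labels and information sets consistent with the definition of a game.*

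*Proof.* Write $Z\equiv_kZ'$ if $Z=Z'$ or $k\le t(Z\wedge Z')$. Suppose $x$ is the first choice node of $Z$ with $t(x)\ge k$. Then by (i), the runs related to $Z$ are those in $\mathcal Z(x)$, and $x$ is the first such node on each of them. If there is no such $x$, then $Z$ is related only to itself. So $\equiv_k$ is an equivalence relation.

Take as nodes the pairs $(k,A)$, where $A$ is the $\equiv_k$-class of some $Z$ and $k$ is at most the length of $w^*(Z)$. Join $(k,A)$ to $(k+1,A')$ when $A'\subseteq A$. This is a tree with root $(0,\mathcal Z)$. By (ii), the node $(t(x),\mathcal Z(x))$ has the successors $(t(x)+1,\mathcal Z(n(x,a)))$ for $a\in F(x)$. Label these edges by $a$. Every other node has at most one successor.

Each $Z$ traces a run of the new tree, and distinct $Z$ trace distinct runs. Conversely, consider a run of the new tree.

- If it is finite, then (ii) implies that it ends at some $(k,\{Z\})$ with $k$ the length of $w^*(Z)$.
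- If it is infinite and its classes are eventually constant, then the eventual class is a singleton $\{Z\}$, because $t$ takes finite values.
- Otherwise it branches at choice nodes $x_1\prec x_2\prec\cdots$ of $\Gamma$. These lie on a unique run $Z$, which belongs to all of its classes.

In each case it is the run traced by $Z$.

Let the controller of a decision node $(k,A)$ be letter $k$ of $w^*(Z)$ for $Z\in A$. This is well-defined by (iii). Transfer the utilities, and the information sets of choice nodes, from $\Gamma$. Then $\sigma(x)=(t(x),\mathcal Z(x))$ and $\beta_x=\mathrm{id}$ satisfy (L1)–(L3), none of which constrains forced nodes. □

Two conventions will be used below. First, to *group* a set of forced nodes is to give their outgoing edges one common label, and to put each player's nodes in the set into one information set.

Second, for a finite word $u$ over $I$, let $u\Gamma$ be $\Gamma$ preceded by a chain of forced nodes, which have controllers $u$ and singleton information sets. The inclusion $\Gamma\to u\Gamma$ is a retiming. If $\gamma:\Gamma\to\Gamma'$ has $\iota=\mathrm{id}$, and $u$ is its word from (1), then $\gamma$ factors as
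$$\Gamma\to u\Gamma\to\Gamma'.\tag{3}$$
The second morphism sends the chain to the predecessors of $\tau(r)$. It is aligned and has the same run map as $\gamma$.

## Appendix C. For Bounded Games

**Proof C.1 (for Proposition 3.1).** Games without players have one node, and for them all claims are trivial. Otherwise, rename the players so that $\iota$ is the identity on $\{0,\dots,q-1\}$. In part (a), use (3) to assume further that $\gamma$ is aligned. Let $m$ bound the run lengths of both games. Let $v$ be the word $01\cdots(q-1)$ repeated $m$ times, and let $N=qm$ be its length.

For (c), apply Lemma B.4 to each game with $t(x)=q|x|+\kappa(x)$ and $w^*(Z)=v$.

For (a) and (b), identify the runs of the two games by the given $K$-isomorphism. The games then have the same schedules $w$ and the same preorders. For $G\in\{\Gamma,\Gamma'\}$, define four copies, all with schedules $vvv\,w(Z)$.

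For $p=0,1,2$, obtain $G_p$ from Lemma B.4 with
$$t(x)=pN+q|x|+\kappa(x).$$
Since $pN\le t(x)<(p+1)N\le3N$, conditions (i)–(iii) hold. Group the nodes of depth less than $pN$, and make every other forced node a singleton. Let $G_3$ be $vvvG$ with its first $3N$ nodes grouped.

These copies are bounded, and they are finite if $G$ is. They have two further properties.

- [1] For $p\le3$, each level $k\le pN$ of $G_p$ has one node, and the nodes of depth less than $pN$ are grouped forced nodes.
- [2] For $p\le2$, each node of $G_p$ of depth at least $(p+1)N$ lies on only one run and in no nonsingleton information set.

*Claim: If $G,G'\in\{\Gamma,\Gamma'\}$ and $p<p'$, the identity on runs defines an aligned morphism $G_p\to G'_{p'}$ in $\mathbf{Gm}_K$. It is a retiming if $G'=G$.*

For $k\le p'N$, the target has only one level-$k$ node, by [1]. For $k>p'N$, the source's level-$k$ node determines the run, by [2]. Also by [1] and [2], each nonsingleton source information set is sent into the grouped nodes of one player. So Lemma B.3 applies. The run map is a composite of likenesses and, if $G'\ne G$, the given $K$-isomorphism or its inverse. This proves the claim.

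Now consider the morphisms
$$\Gamma_0\xrightarrow{\,a\,}\Gamma'_1\xrightarrow{\,b\,}\Gamma_2\xrightarrow{\,c\,}\Gamma'_3.$$
Both $ba$ and $cb$ are retimings. So $\Phi(b)$ has a right inverse and a left inverse. Hence $\Phi(b)$ is invertible, and then so is $\Phi(c)$. There are also retimings $\rho:\Gamma_2\to\Gamma_3$, $j:\Gamma\to\Gamma_3$, and $j':\Gamma'\to\Gamma'_3$, the last two being inclusions. Therefore $\Phi(\Gamma)\cong\Phi(\Gamma')$, which is (b).

For (a), extend $\gamma$ by the identity on the added chain to get $\gamma_3:\Gamma_3\to\Gamma'_3$. Then $c=\gamma_3\rho$, since both sides are aligned and act identically on runs. So $\Phi(\gamma_3)$ is invertible. Since $j'\gamma=\gamma_3j$, so is $\Phi(\gamma)$. □

**Proof C.2 (for Proposition 3.2).** Call the functor $\Phi$. For a bounded game $\Gamma$, define a perfect-information game $L\Gamma$ as follows. Its decision nodes are the nonempty prefixes of the schedules of $\Gamma$, each controlled by its last letter. Its end nodes are the runs of $\Gamma$. Its edges join a prefix to each one-letter extension that is also a prefix, and join $w(Z)$ to $Z$. Each edge is labeled by its second node. (If $\Gamma$ has one node, so does $L\Gamma$.) Identify the run ending at $Z$ with $Z$, and keep the utilities. This run has schedule $w(Z)$.

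Take an **Sc** arrow $g=(\iota,f)$ with word $u$. Send each prefix $y$ to $u\,\iota(y)$, and each end node $Z$ to $f(Z)$. This is a morphism $Lg:L\Gamma\to L\Gamma'$ with run map $g$. Morphisms of bounded games are determined by their run maps, so $L$ is a functor from **Sc** to the bounded part of **Gm**.

The level-$k$ node of $Z$ in $L\Gamma$ is determined by its level-$k$ node in $\Gamma$. So by Lemma B.3, the identity on runs defines morphisms
$$\Gamma\xleftarrow{\ \varepsilon\ }\Pi\Gamma\xrightarrow{\ \eta\ }L\Gamma.$$
Proposition 3.1(a) shows that $\Phi$ inverts both. Put $\theta_\Gamma=\Phi(\eta)\Phi(\varepsilon)^{-1}$, and define a functor on **Sc** by
$$\Phi^\sharp(g)=\theta_{\Gamma'}^{-1}\,\Phi(Lg)\,\theta_\Gamma.$$

Suppose $g$ is the run map of a morphism $\gamma$. The node map of $\gamma$ also defines a morphism $\Pi\gamma:\Pi\Gamma\to\Pi\Gamma'$. Comparing run maps gives $\gamma\varepsilon=\varepsilon'\,\Pi\gamma$ and $(Lg)\eta=\eta'\,\Pi\gamma$. Hence $\Phi^\sharp(g)=\Phi(\gamma)$, so $\Phi^\sharp$ extends $\Phi$.

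The extension is unique because every arrow satisfies $g=\varepsilon'\eta'^{-1}(Lg)\eta\varepsilon^{-1}$ in **Sc**. □

## Appendix D. For Infinite Games

A *timetable* is a strictly increasing function $t:\mathbb N\to\mathbb N$ with $t(k)\equiv k\pmod q$ and $t(k)\ge k^2$. For a cyclic game $\Gamma$, Lemma B.4 provides a cyclic copy $\Gamma[t]$ in which each choice node $x$ is placed at depth $t(|x|)$. Group all the forced nodes of $\Gamma[t]$. This copy is sparse.

Let $t^-(h)$ be the number of $k$ with $t(k)<h$. By Lemma B.4,
$$\text{two runs share level }h\text{ in }\Gamma[t]\iff\text{they share level }t^-(h)\text{ in }\Gamma.\tag{4}$$

**Proof D.1 (for Proposition 4.1).** For (a), apply Lemma B.4 with $t(x)=q|x|^2+\kappa(x)$, giving every run the infinite cyclic schedule.

For (b), let $\Phi$ ignore forced moves. Write arrows of $K_{\mathrm{sp}}$ as $f:\Gamma\rightsquigarrow\Gamma'$. Call a timetable $t$ *late for* $f$ if, for every $k$, level $t(k)$ of $\Gamma$ is not busy and $f(Z)_{k+1}$ depends only on $Z_{t(k)}$.

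*Claim 1: Some timetable is late for all the arrows in any given finite set.*

Fix $k$. For each arrow $f$, the map $Z\mapsto f(Z)_{k+1}$ is locally constant on a compact run space. So it depends only on $Z_h$ for all sufficiently large $h$. The busy levels of the finitely many sources have a union of density zero. Its complement therefore meets every residue class modulo $q$ infinitely often. So $t(0),t(1),\dots$ can be chosen recursively.

*Claim 2: Suppose $t$ is late for $f:\Gamma\rightsquigarrow\Gamma'$. Obtain $\Gamma^\circ$ from $\Gamma$ by splitting off, as singleton information sets, all nodes on the levels $t(k)$. Then the identity on nodes is a retiming $\varepsilon_\Gamma:\Gamma^\circ\to\Gamma$, and $f$ defines a morphism $f^\circ:\Gamma^\circ\to\Gamma'[t]$ in $\mathbf{Sp}_K$.*

The nodes split off are forced, which proves the first assertion. For the second, consider a level $h$ and put $k=t^-(h)$. By (4), the level-$h$ node of $f(Z)$ in $\Gamma'[t]$ is determined by $f(Z)_k$. If $k=0$, the latter is the root. Otherwise it is determined by $Z_{t(k-1)}$, and hence by $Z_h$.

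Further, a nonsingleton information set of $\Gamma^\circ$ avoids the range of $t$. So it is sent into the grouped forced nodes of one player, and Lemma B.3 applies. The run map lies in $K$ by Proposition 2.3. This proves the claim.

In the setting of Claim 2, define
$$[f]=\Phi(f^\circ)\,\Phi(\varepsilon_\Gamma)^{-1}:\Phi(\Gamma)\to\Phi(\Gamma'[t]).$$

*Claim 3: If $g:\Delta\to\Gamma$ is in $\mathbf{Sp}_K$ and $t$ is late for both $f$ and $fg$, then $[f]\,\Phi(g)=[fg]$.*

Since $g$ preserves levels, its node map is also a morphism $\hat g:\Delta^\circ\to\Gamma^\circ$ in $\mathbf{Sp}_K$. Comparing run maps gives $g\varepsilon_\Delta=\varepsilon_\Gamma\hat g$ and $f^\circ\hat g=(fg)^\circ$. The claim follows.

A *zigzag* is a finite path in $\mathbf{Sp}_K$ in which morphisms may be traversed forward and retimings may also be traversed backward. It has a *composite* in $K_{\mathrm{sp}}$ and a *value* in the target of $\Phi$.

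*Claim 4: Every arrow $f:\Gamma\rightsquigarrow\Gamma'$ is the composite of a zigzag, and any two such zigzags have the same value.*

If $t$ is late for $f$ and $\mathrm{id}_{\Gamma'}$, then Claim 2 gives the zigzag
$$\Gamma\leftarrow\Gamma^\circ\to\Gamma'[t]\leftarrow\Gamma'^\circ\to\Gamma',$$
whose composite is $f$.

Now take two zigzags with composite $f$. From each object on either zigzag, the remaining steps compose to an arrow into $\Gamma'$. By Claim 1, choose one $t$ that is late for all these arrows, including $\mathrm{id}_{\Gamma'}$. Applying Claim 3 at each step, forward or backward, shows that the value $V$ of either zigzag satisfies
$$[\mathrm{id}_{\Gamma'}]\,V=[f].$$
The arrow $[\mathrm{id}_{\Gamma'}]$ is invertible, since it is built from two retimings. So the two values agree, which proves the claim.

Send each $f$ to the common value of its zigzags. Concatenation of zigzags shows that this is a functor. One-step zigzags show that it extends $\Phi$. Any extension must take these values. □

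**Proof D.2 (for Proposition 4.2).** Let $\Gamma$ be cyclic with perfect recall. The depth of a node is determined by its controller and the number of that player's earlier moves. So every information set lies within one level.

Use the timetable $t(k)=k+qk^2$. By (4), level $h$ of $\Gamma[t]$ corresponds bijectively to level $t^-(h)$ of $\Gamma$. In particular, level $t(k)$ corresponds to level $k$. Modify $\Gamma[t]$ by giving each level $t(k)$ the labels and information sets of level $k$ of $\Gamma$, and by grouping the nodes on all other levels. Only forced nodes are affected, so the result $\tilde\Gamma$ is a sparse copy of $\Gamma$.

*Claim 1: The identity on runs defines an aligned retiming $\rho:\Gamma\to\tilde\Gamma$.*

Since $t^-(h)\le h$, the node map is well-defined. Only (M2) and (M3) need checking. Take an information set $H$ on level $h$. If $h$ is outside the range of $t$, then $H$ is sent into the grouped nodes of one player. If $h=0$, then $H$ is a singleton.

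Otherwise $h=t(k)$ with $k<h$ and $k\equiv h\pmod q$. By perfect recall, the level-$k$ predecessors of the nodes in $H$ share an information set, and the same action $a$ is taken at each on the way to $H$. So $\rho$ sends $H$ into the copy of that information set, and $\alpha_x$ is the constant map with value $a$ for every $x\in H$.

*Claim 2: An aligned morphism $\gamma:\Gamma\to\Gamma'$ induces an aligned morphism $\tilde\gamma:\tilde\Gamma\to\tilde\Gamma'$ with the same run map.*

Send the level-$h$ node corresponding to $x$ to the level-$h$ node corresponding to $\tau(x)$. On level $t(k)$, conditions (M2) and (M3) are those of $\gamma$ on level $k$. On the other levels, grouped nodes go to grouped nodes. The remaining conditions are immediate.

For (b), Proposition 4.1(b) gives $\Phi(\tilde\Gamma)\cong\Phi(\tilde\Gamma')$, and Claim 1 gives the conclusion.

For (a), rename the source's players by $\iota$ and apply (3). The game $u\Gamma$ has the schedule of $\Gamma'$, so it is cyclic, and it has perfect recall. Thus we may assume that $\gamma$ is aligned. Then $\tilde\gamma$ is invertible in $K_{\mathrm{sp}}$, so $\Phi(\tilde\gamma)$ is invertible by Proposition 4.1(b). Since $\tilde\gamma\rho=\rho'\gamma$, so is $\Phi(\gamma)$. □

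**Proof D.3 (for Proposition 4.3).** Splitting information sets makes (M2) and (M3) trivial. In both games there is one player and every run is an outcome, so the identity on runs is strategic in both directions. This proves the first assertion.

Let $\delta:\Omega\to\Omega$ be the monomorphism $y\mapsto0y$. Consider any monomorphism $\mu:\Omega\to\Gamma'$, and use $\mu$ also for its node map. By (M3), it has a single action map $\alpha_k$ on level $k$. This map is injective, since otherwise two runs differing only in bit $k$ would have the same image. So the nodes $\mu(y)$ with $|y|=k$ are choice nodes in one information set, and $\mu(0)\ne\mu(1)$. In particular, there is no monomorphism $\Omega\to\Pi\Omega$.

*Claim: If $\rho:\Gamma\to\Gamma'$ is a retiming and $\mu:\Omega\to\Gamma'$ is monic, then $\mu\delta^k$ factors through $\rho$ for some $k$.*

Let $\tau,d,\sigma,\beta$ belong to $\rho$, and let $\alpha^\rho$ denote its action maps. Put
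$$\nu(y)=\sigma^{-1}(\mu(y))\qquad\text{and}\qquad e(y)=|\mu(y)|-|\nu(y)|-d.$$
By (L3), $\rho$ maps the runs through $\nu(y)$ onto the runs through the choice node $\mu(y)$. So $\tau(\nu(y))\preccurlyeq\mu(y)$, and $e(y)\ge0$ is the distance between these two nodes.

For $|y|=k$ and $b\in\{0,1\}$, condition (L3) shows that $\nu(yb)$ and $n(\nu(y),\beta_{\nu(y)}^{-1}\alpha_k(b))$ lie on the same runs. Since $\nu(yb)$ is a choice node,
$$n\big(\nu(y),\beta_{\nu(y)}^{-1}\alpha_k(b)\big)\preccurlyeq\nu(yb).\tag{5}$$
Hence $e(yb)\le e(y)$.

The map $\alpha^\rho_{\nu(y)}$ is constant if $e(y)>0$, and nonconstant if $e(y)=0$. By (L2), the nodes $\nu(y)$ with $|y|=k$ share an information set. So by (M3), whether $e(y)=0$ depends only on $|y|$.

Suppose $e$ is never zero. Let $y$ attain its minimum $e_0\ge1$. Then $e=e_0$ on all extensions of $y$. For $b\in\{0,1\}$, put $z_b=y\,b\,0^{e_0-1}$. Then $\tau(\nu(z_b))=\mu(y)$, and every run through $\nu(z_b)$ is sent through $\mu(yb)$. So $\alpha^\rho_{\nu(z_b)}$ is constant with value $\alpha_{|y|}(b)$. These two values differ, although $\nu(z_0)$ and $\nu(z_1)$ share an information set. This contradicts (M3).

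Thus $e$ vanishes on some level $k$ and on all later levels. On these levels $\tau\nu=\mu$, and (5) is an equality. So $\nu\delta^k$ satisfies (M1). It satisfies (M2) and (M3) by (L2) and (5), and (M4) by (L1). It satisfies (M5) because $\rho$ reflects preferences. Hence it is a morphism whose composite with $\rho$ is $\mu\delta^k$. This proves the claim.

To define the functor, call two morphisms $\mu,\mu':\Omega\to\Gamma$ equivalent if $\mu\delta^j=\mu'\delta^k$ for some $j,k\ge0$. Call the class of $\mu$ *good* if $\mu\delta^k$ is monic for some $k$. This does not depend on the representative, because $\delta$ is monic. Let $\Phi(\Gamma)$ be the pointed set consisting of the good classes and a base point.

Let $\Phi(\gamma)$ send the class of $\mu$ to the class of $\gamma\mu$ if the latter is good, and to the base point otherwise. If the class of $\gamma'\gamma\mu$ is good, then so is that of $\gamma\mu$. Hence $\Phi$ is a functor from **Gm** to pointed sets.

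A retiming $\rho$ is monic, so $\Phi(\rho)$ maps good classes injectively to good classes. By the claim, every good class of the target contains a monomorphism of the form $\rho\mu$, and then $\mu$ is monic too. So $\Phi(\rho)$ is bijective, and $\Phi$ ignores forced moves. Finally, $\Phi(\Pi\Omega)$ consists of the base point alone, while $\Phi(\Omega)$ also contains the class of the identity. □

## References

Battigalli, P., P. Leonetti, and F. Maccheroni (2020): "Behavioral Equivalence of Extensive Game Structures," *Games and Economic Behavior*, 121, 533–547.

Berker, R. E., E. Tewolde, I. Anagnostides, T. Sandholm, and V. Conitzer (2025): "The Value of Recall in Extensive-Form Games," arXiv:2412.19659.

Bonanno, G. (1992): "Set-Theoretic Equivalence of Extensive-Form Games," *International Journal of Game Theory*, 20, 429–447.

Dalkey, N. (1953): "Equivalence of Information Patterns and Essentially Determinate Games," in *Contributions to the Theory of Games II*, Princeton University Press.

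Duzi, M., P. Szeptycki, and W. Tholen (2024): "Infinitely Ludic Categories," arXiv:2401.03484.

Dwyer, W. G., P. S. Hirschhorn, D. M. Kan, and J. H. Smith (2004): *Homotopy Limit Functors on Model Categories and Homotopical Categories*, American Mathematical Society.

Elmes, S., and P. J. Reny (1994): "On the Strategic Equivalence of Extensive Form Games," *Journal of Economic Theory*, 62, 1–23.

Gabriel, P., and M. Zisman (1967): *Calculus of Fractions and Homotopy Theory*, Springer.

Holtmann, M., Ł. Kaiser, and W. Thomas (2012): "Degrees of Lookahead in Regular Infinite Games," arXiv:1209.0800.

Jakobsen, S. K., T. B. Sørensen, and V. Conitzer (2016): "Timeability of Extensive-Form Games," in *Proceedings of Innovations in Theoretical Computer Science*.

Kawamori, T. (2026): "Category of Strategic Games and Presheaf Corresponding to Solution Concepts or Welfare Criteria," arXiv:2608.08310.

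Kohlberg, E., and J.-F. Mertens (1986): "On the Strategic Stability of Equilibria," *Econometrica*, 54, 1003–1037.

Streufert, P. A. (2020): "The Category of Node-and-Choice Extensive-Form Games," arXiv:2004.11196.

Streufert, P. A. (2026): "The Category Gm for Extensive-Form Games," arXiv:2105.11398 (first posted May 2021; numbering follows the version of September 10, 2026).

Thompson, F. B. (1952): "Equivalence of Games in Extensive Form," RAND Research Memorandum RM-759.

Tohmé, F., and I. Viglizzo (2023): "A Categorical Representation of Games," arXiv:2309.15981.
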